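\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{definition}
\newtheorem{thmj}{Theorem}
\newtheorem{lemj}{Lemma}
\newtheorem{assj}{Assumption}
\newtheorem{remj}{Remark}
\newcommand{\lm}{\lambda}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\db}{\bar\partial}
\newcommand{\pb}{\noindent\textbf{Proof. }}
\newcommand{\pe}{\hfill\rule{4pt}{8pt}}

\begin{document}
\title{Solvability of Optimal Consensus for Identical Uncertain Linear Agents by Fixed-gain Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: We determine when $N$ identical single-input single-output linear agents, sharing one unknown parameter from a compact set, can reach optimal output consensus and reject constant input disturbances. The controllers are linear and time-invariant apart from gradient evaluations. Each candidate model is stabilizable, detectable and has no zero at the origin, the costs are smooth and strongly convex, and the digraph is strongly connected and weight-balanced. Solvability turns out to depend on $N$. Any $N+1$ models can be handled when $N$ is even, a pairwise sign condition decides the odd case, and $N+2$ models cannot be handled in general. For an arbitrary compact parameter set, the problem is solvable for some $N$ if and only if a $2\times2$ linear matrix inequality in one unknown function is feasible. Using this, we show that a compact set of nonzero gains can be tolerated, for every nominal model, by some number of agents exactly when it has zero logarithmic capacity. When the transfer function coefficients fill a convex set, additional agents never help.

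\section{Introduction}

Optimal consensus asks a group of agents to agree on the minimizer of a sum of private cost functions. For agents with physical dynamics, a common method is the embedded design of \cite{tdh}. A distributed signal generator computes the minimizer, and every agent tracks its own copy of that signal.

Tang and Zhu \cite{tz} applied this method to identical linear agents whose matrices depend on a common unknown parameter. They obtained a fixed-gain output feedback solution for minimum-phase agents with known relative degree and known control direction. Uncertain nonlinear agents in normal form are treated in \cite{tw,zlwj}, and nonminimum-phase agents with known models in \cite{zljw}. Unknown control directions are usually handled by Nussbaum gains, even when all agents have the same direction \cite{clrw,tang}. These works give sufficient conditions. They leave open which uncertainties a fixed-gain network can tolerate at all.

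For one agent, this is a simultaneous stabilization problem. Two plants are settled by a sign test \cite{ybl,vv}. For three plants, conditions on the real axis do not suffice \cite{bgmr}, and no finite combination of rational operations and sign tests decides the question \cite{bg}. Exact answers are known for an interval of gains \cite{kt}, for convex rank-one uncertainty \cite{rm}, and for nondegenerate multivariable segments \cite{qiu}. Periodic, switching and nonlinear controllers can escape such limitations \cite{kpt,fb,shv}, but they lie outside the fixed-gain class considered here.

The embedded design suggests that a network inherits the limitations of one agent. We show that this is false. Agents that share an unknown model can serve as parts of each other's compensators, and the resulting problem has exact answers where the single-agent problem is notoriously hard. Under the assumptions listed in the abstract, the contributions are as follows.
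\begin{itemize}
\item First, we find how many arbitrary models $N$ agents can handle (Theorems~\ref{thm:finite} and \ref{thm:sharp}). The number is exactly $N+1$, subject to a necessary pairwise sign condition when $N$ is odd. In particular, two agents can handle any three models, whatever their relative degrees, control directions and zeros away from the origin.
\item Second, for every compact parameter set we give a convex necessary and sufficient condition for solvability by some number of agents (Theorem~\ref{thm:lmi}). The condition is infinite-dimensional. It requires only continuous dependence on the parameter.
\item Third, we locate the limits of cooperation. For an unknown gain, large networks succeed for every nominal model exactly when the gain set has zero logarithmic capacity (Theorem~\ref{thm:capacity}). For a convex set of coefficients, no network does better than one agent (Theorem~\ref{thm:convex}).
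\end{itemize}

The closest earlier results concern multivariable plants. Ghosh and Byrnes \cite{gb} showed that $k$ generic plants are simultaneously stabilizable when there are at least $k$ inputs or outputs. A network of identical agents has transfer matrix $P(s)I_N$, which is far from generic. G\"unde\c{s} \cite{gundes} treated the pair formed by a plant and a real multiple of it. Our proofs borrow unit interpolation from \cite{ybl}, the positivity condition from \cite{rm}, and a method of Duval and Sibony \cite{ds,guedj} for constructing hypersurfaces that avoid a compact set.

Sections~\ref{sec:pre} and \ref{sec:form} collect the tools and state the problem. Section~\ref{sec:main} contains the theorems and proofs. Two examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Let $\DD_r=\{\lm\in\CC:|\lm|<r\}$ and $\DD=\DD_1$, and let $\PP^k$ be complex projective space. For $\xi,\xi'\in\CC^2$, write $[\xi,\xi']=\xi_1\xi_2'-\xi_2\xi_1'$. A holomorphic function is called real if it is real on the real axis.

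\subsection{Graph theory}

A digraph $\mathcal G$ on $\{1,\dots,N\}$ has weights $a_{ij}\ge0$, with $a_{ij}>0$ when $i\neq j$ receives information from $j$. Put $\mathcal N_i=\{j:a_{ij}>0\}$. The Laplacian is defined by $(Lz)_i=\sum_ja_{ij}(z_i-z_j)$. The digraph is weight-balanced if the columns of $L$ sum to zero, and strongly connected if every node can be reached from every other along a directed path.

\subsection{Complex analysis}

We abbreviate plurisubharmonic to psh. A smooth function is psh if its complex Hessian is positive semidefinite, and pluriharmonic if that Hessian vanishes.

Let $M_r=\DD_r\times\PP^1$, with the product of the Euclidean and spherical metrics. We identify subsets of $M_r$ with the corresponding cones in $\DD_r\times(\CC^2\setminus\{0\})$. A \emph{section of degree $m$} is a function on such a cone with $\sigma(\lm,t\xi)=t^m\sigma(\lm,\xi)$ for $t\in\CC\setminus\{0\}$. A holomorphic section on all of $M_r$ is a homogeneous polynomial in $\xi$ with coefficients holomorphic in $\lm$. A \emph{potential} on $M_r$ is a continuous real-valued psh function on the cone over $M_r$ such that
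\[
V(\lm,t\xi)=V(\lm,\xi)+\log|t|.
\]
Where $V$ is pluriharmonic, it is locally $\log|\sigma|$ for a zero-free holomorphic section $\sigma$ of degree one.

We use three known results.

\begin{lemj}[H\"ormander--Demailly, {\cite[Chapter 5]{demailly}}]\label{lem:L2}
Let $\Omega\subset M_r$ be open and admit a smooth psh exhaustion function. Let $V$ be a potential and $m\ge0$ an integer. Let $g$ be a smooth $\db$-closed $(0,1)$-form on $\Omega$ whose coefficients are sections of degree $m$. If the right side below is finite, there is a smooth section $h$ of degree $m$ with
\[
\db h=g,\qquad \int_\Omega|h|^2e^{-2mV}\le C_r\int_\Omega|g|^2e^{-2mV},
\]
where $C_r$ depends only on $r$.
\end{lemj}

This is the $L^2$ existence theorem on weakly pseudoconvex K\"ahler manifolds, applied to $\mathcal O(m)\otimes K_{M_r}^{-1}$ with weight $2mV+|\lm|^2$. The curvature of this bundle dominates a fixed multiple of the metric.

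\begin{lemj}[Bloch--Cartan, in the form of \cite{kk}]\label{lem:cartan}
Let $N\ge1$ and
\[
Y_N=\Big\{x\in\PP^{N+1}:\ \sum\nolimits_{i=1}^{N+2}x_i=0,\ \ x_1\cdots x_{N+2}\ne0\Big\}.
\]
Let $x\ne x'$ be points of $Y_N$ at which no nonempty proper subsum of the coordinates vanishes. Then their Kobayashi distance is positive. In particular, there is $c>0$ such that every holomorphic $\Phi\colon\DD\to Y_N$ with $\Phi(0)=x$ and $\Phi(\lm_0)=x'$ has $|\lm_0|\ge c$.
\end{lemj}

\begin{lemj}[see \cite{ransford}]\label{lem:evans}
Let $\W\subset\R$ be compact and nonempty. If $\W$ has zero logarithmic capacity, there is a probability measure $\mu$ on $\W$ with $\int\log|w'-w|\,\dd\mu(w)=-\infty$ for all $w'\in\W$ (Evans' theorem). Otherwise, the domain $\PP^1\setminus\W$ has a positive Green function $g_\W$.
\end{lemj}

\section{Problem statement}\label{sec:form}

We study the agents
\begin{align}\label{sys:agent}
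\dot x_i=A(w)x_i+B(w)(u_i+\delta_i),\qquad y_i=C(w)x_i,\qquad i=1,\dots,N,
\end{align}
where $x_i\in\R^n$ and $u_i,y_i\in\R$. The matrices depend continuously on an unknown constant $w$ in a nonempty compact set $\W\subset\R^{n_w}$. As in \cite{tz}, all agents have the same $w$. The $\delta_i$ are unknown constant disturbances, such as gravity in the aircraft example of \cite{tz}. Agent $i$ has a cost $f_i\colon\R\to\R$, and $y^*$ denotes the minimizer of $\sum_if_i$.

A \emph{fixed-gain controller} has the form
\begin{align}\label{ctr:class}
\begin{split}
\dot\zeta_i&=\sum\nolimits_{j\in\mathcal N_i\cup\{i\}}E_{ij}\zeta_j+G_iy_i+H_i\nabla f_i(R_i\zeta_i+S_iy_i),\\
u_i&=K_i\zeta_i+J_iy_i,
\end{split}
\end{align}
with constant real matrices of any finite size. It solves the robust distributed optimal output consensus (DOOC) problem if the closed-loop state converges and every $y_i$ tends to $y^*$. This must hold for all $w\in\W$, all disturbances, all initial states, and all costs satisfying Assumption~\ref{ass:cost} below. Our aim is to describe
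\[
\Sol=\{N\ge1:\ \text{some controller \eqref{ctr:class} solves the robust DOOC problem}\}.
\]

\begin{remj}
The class \eqref{ctr:class} contains the controller of \cite{tz}, and it allows gradients to be evaluated at the measured outputs. Lemma~\ref{lem:form} shows that, under the assumptions below, $\Sol$ depends neither on the digraph nor on the cost bounds.
\end{remj}

\section{Main Results}\label{sec:main}

We first reduce the problem to finding a homogeneous polynomial of degree $N$. We then treat finite parameter sets, general compact sets, and the limits of cooperation. The following assumptions are in force throughout.

\begin{assj}\label{ass:cost}
For given $0<\underline l\le\bar l$, every $f_i$ is $\underline l$-strongly convex and has an $\bar l$-Lipschitz gradient.
\end{assj}

\begin{assj}\label{ass:graph}
The agents communicate over a weight-balanced, strongly connected digraph.
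\end{assj}

\begin{assj}\label{ass:model}
For every $w\in\W$, the triple $(A(w),B(w),C(w))$ is stabilizable and detectable, and $\left[\begin{smallmatrix}A(w)&B(w)\\C(w)&0\end{smallmatrix}\right]$ is nonsingular.
\end{assj}

Assumption~\ref{ass:model} is the usual condition for integral control of one known agent. It places no relation between different models, and it follows from the minimum-phase assumption of \cite{tz}.

\subsection{Reduction to stabilizing forms}

Let $a_w(s)=\det(sI-A(w))$ and $b_w(s)=C(w)\,\mathrm{adj}(sI-A(w))B(w)$. Assumption~\ref{ass:model} says that $sa_w$ and $b_w$ have no common zero with $\mathrm{Re}\,s\ge0$. Put $\lm=(1-s)/(1+s)$ and
\begin{align}\label{eq:xi}
\xi_w(\lm)=(\hat a_w,\hat b_w)=\Big(\frac{s\,a_w(s)}{(s+1)^{n+1}},\ \frac{b_w(s)}{(s+1)^n}\Big).
\end{align}
The entries are real polynomials in $\lm$ of degree at most $n+1$. They have no common zero in $\overline\DD$, and $\xi_w(-1)=(1,0)$. The \emph{value set} of the family is the compact set
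\[
\X=\{(\lm,\CC\,\xi_w(\lm)):\ \lm\in\overline\DD,\ w\in\W\}\subset\overline\DD\times\PP^1.
\]
A \emph{stabilizing form of degree $N$} is a function
\[
F(\lm,\xi)=\sum\nolimits_{j=0}^Nc_j(\lm)\,\xi_1^{N-j}\xi_2^j
\]
that has no zero on $\X$ and whose coefficients are real and holomorphic near $\overline\DD$.

We will use the optimal signal generator
\begin{align}\label{sys:gen}
\dot z_i=-\alpha\nabla f_i(z_i)-\beta(Lz)_i-(Lv)_i,\qquad \dot v_i=\alpha\beta(Lz)_i.
\end{align}
By \cite{tw} and \cite[Lemma 1]{tz}, there are $\alpha,\beta>0$, depending only on $\underline l$, $\bar l$ and $\mathcal G$, for which every $z_i$ tends to $y^*$ exponentially from any initial state. Then $v$ converges as well.

\begin{lemj}\label{lem:form}
Under Assumptions~\ref{ass:cost}--\ref{ass:model}, $N\in\Sol$ if and only if there is a stabilizing form of degree $N$.
\end{lemj}

\pb We use the coprime factor test for internal stability \cite{vidyasagar}.

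{\em Step 1: necessity.} Take $f_i(y)=\underline l\,y^2/2$, so that $y^*=0$. The controller becomes a linear system $\dot\zeta=A_c\zeta+B_cy$, $u=C_c\zeta+D_cy$. Removing its unobservable part does not change $x$, $u$ or $y$, so we assume it is observable.

Let $\delta=0$. All trajectories converge, so each closed-loop eigenvalue is zero or has negative real part. At an equilibrium $y=0$, and Assumption~\ref{ass:model} gives $x=0$ and $u=0$. Then $A_c\zeta=0$ and $C_c\zeta=0$, so $\zeta=0$. Hence the closed-loop matrix is Hurwitz for every $w$.

Let $Y^{-1}Z$ be a left coprime factorization of the controller over the stable proper real rational functions. The matrix
\[
T_w=(s+1)^{-n}a_wY-\hat b_wZ
\]
is then unimodular, and the transfer matrix from $\delta$ to $y$ is $\hat b_wT_w^{-1}Y$. It vanishes at $s=0$, because all constant disturbances are rejected. Since $b_w(0)\ne0$, we get $Y=\frac{s}{s+1}Y_1$ with $Y_1$ stable and proper. The form $F=\det(\xi_1Y_1-\xi_2Z)$ satisfies $F(\lm,\xi_w(\lm))=\det T_w$, so it is stabilizing.

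{\em Step 2: a chain controller.} Conversely, let $F$ be stabilizing. By compactness of $\X$, we may truncate the Taylor series of the $c_j$. They are then polynomials in $\lm$, hence stable proper functions of $s$. They have no common zero in $\overline\DD$, and $c_0(-1)=F(-1,(1,0))\ne0$. With $e_i=y_i-z_i$, consider
\begin{align}\label{ctr:chain}
\begin{split}
&u_i=\omega_i+\bar u_i,\qquad \dot\omega_i=\bar u_i,\\
&\bar u_1=-c_0^{-1}\sum\nolimits_{j=1}^Nc_je_j,\qquad \bar u_{i+1}=e_i\quad(1\le i<N),
\end{split}
\end{align}
where the proper compensator producing $\bar u_1$ is realized minimally.

From $\bar u_i$ to $y_i$, each agent is a stabilizable and detectable system with transfer function $\hat b_w/\hat a_w$. The second line of \eqref{ctr:chain} reads $Y\bar u=Ze$ with $Y=\mathrm{diag}(c_0,1,\dots,1)$. Here $Z$ has first row $-(c_1,\dots,c_N)$, ones on the subdiagonal, and zeros elsewhere. Expansion along the first row gives
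\[
\det(\hat a_wY-\hat b_wZ)=F(\lm,\xi_w(\lm)).
\]
Therefore the loop \eqref{sys:agent}, \eqref{ctr:chain} has a Hurwitz matrix for every $w$.

{\em Step 3: distributed implementation.} Whenever agent $i$ needs $e_j$ with $j\ne i$, choose a directed path $j=i_0,i_1,\dots,i_q=i$. Let agent $i_p$ hold a state $\rho_p$, where
\[
\e\dot\rho_0=-\rho_0+e_j,\qquad \e\dot\rho_p=-\rho_p+\rho_{p-1}\quad(1\le p\le q).
\]
Agent $i$ uses $\rho_q$ in place of $e_j$. Together with \eqref{sys:gen}, this is a controller of the form \eqref{ctr:class}.

Regard $z$ and $\delta$ as inputs. The remaining loop is a singularly perturbed linear system. Its fast matrix is Hurwitz and independent of $w$, and its reduced system is the loop of Step 2. Since $\W$ is compact, one small $\e$ makes it Hurwitz for all $w$.

Solve $A(w)x^*+B(w)u^*=0$ and $C(w)x^*=y^*$. If all $z_i\equiv y^*$, the loop has the equilibrium $x_i=x^*$, $\omega_i=u^*-\delta_i$, with its other states zero. The deviation from this point obeys a stable linear system driven by the signals $z_i-y^*$. It therefore tends to zero exponentially, and $y_i\to y^*$.
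\pe

Products of stabilizing forms are stabilizing, so $\Sol$ is closed under addition. A design in which each agent tracks $z_i$ on its own exists exactly when $1\in\Sol$.

Call $w,w'\in\W$ \emph{opposite} if $\xi_w(\lm)=-t\,\xi_{w'}(\lm)$ for some $\lm\in[-1,1]$ and $t>0$.

\begin{lemj}\label{lem:parity}
If $\W$ contains an opposite pair, then $\Sol$ contains no odd number.
\end{lemj}

\pb For a stabilizing form, the functions $F(\lm,\xi_w(\lm))$ are real and nonzero on $[-1,1]$, and they all agree at $\lm=-1$. Hence they have one common sign. If the degree were odd, an opposite pair would give values of opposite signs.
\pe

\subsection{Finitely many models}

\begin{thmj}\label{thm:finite}
Let Assumptions~\ref{ass:cost}--\ref{ass:model} hold, let $\W$ have $k$ elements, and let $N\ge\max\{1,k-1\}$. If $N$ is even, then $N\in\Sol$. If $N$ is odd, then $N\in\Sol$ if and only if $\W$ contains no opposite pair.
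\end{thmj}

\pb By Lemmas~\ref{lem:form} and \ref{lem:parity}, it remains to construct a stabilizing form when $N$ is even or no pair is opposite. Denote the maps \eqref{eq:xi} by $\xi^1,\dots,\xi^k$. If $[\xi^i,\xi^j]\equiv0$ for some $i\ne j$, deleting $\xi^j$ leaves $\X$ unchanged. We may thus assume that the real polynomials
\[
\Delta_i=\prod\nolimits_{j\ne i}[\xi^i,\xi^j]
\]
are nonzero. Let $\Lambda$ be the finite set of their zeros in $\overline\DD$.

{\em Step 1: a form that works on $\Lambda$.} At each $\lm\in\Lambda$ we choose a constant form of degree $N$ that is nonzero at all $\xi^i(\lm)$. At nonreal points, take the $N$th power of a generic linear form, with conjugate choices at conjugate points.

At real points we require a real form with positive values. For even $N$, take $(\xi_1^2+\xi_2^2)^{N/2}$. For odd $N$, the vectors $\xi^i(\lm)\in\R^2$ lie on at most $N+1$ lines through the origin, and those on one line point the same way. Lagrange interpolation gives a real form of degree $N$ equal to $1$ at one of these vectors on each line.

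Interpolating the coefficients in $\lm$, we obtain a form $F_0$ with real polynomial coefficients. The functions $\phi_i(\lm)=F_0(\lm,\xi^i(\lm))$ are nonzero on $\Lambda$ and positive on $\Lambda\cap\R$.

{\em Step 2: correction.} Near the points of $\Lambda$, the function $\phi_i$ has holomorphic logarithms that respect conjugation. Hermite interpolation gives a real polynomial $h_i$ that matches them at each zero of $\Delta_i$ in $\overline\DD$, counted with multiplicity. Then $g_i=(e^{h_i}-\phi_i)/\Delta_i$ is real and holomorphic near $\overline\DD$.

By the B\'ezout identity, there are real rational rows $\ell_i$ without poles in $\overline\DD$ such that $\ell_i\xi^i=1$. Put
\[
F(\lm,\xi)=F_0(\lm,\xi)+\sum_{i=1}^kg_i\,(\ell_i\xi)^{N-k+1}\prod_{j\ne i}[\xi,\xi^j].
\]
This form has degree $N$, and $F(\lm,\xi^i(\lm))=\phi_i+g_i\Delta_i=e^{h_i}\ne0$ on $\overline\DD$.
\pe

For $N=1$, this is the classical two-plant test. The bound $N\ge k-1$ cannot be lowered, even for second-order agents with an unknown positive gain.

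\begin{thmj}\label{thm:sharp}
For every $k\ge3$ there are a $k$-element set $\W\subset[1,2]$ and a number $\e>0$ such that the agents with
\begin{align}\label{eq:plant}
a_w(s)=s^2-1,\qquad b_w(s)=w(s-1-\e)
\end{align}
have $\Sol=\{k-1,k,k+1,\dots\}$.
\end{thmj}

\pb Assumption~\ref{ass:model} holds, and $\xi_w=(\hat a,w\hat b)$ with $\hat a,\hat b$ independent of $w$. Two positive gains are never opposite, so Theorem~\ref{thm:finite} covers all $N\ge k-1$.

For distinct gains $w_1,\dots,w_k$ and $1\le N\le k-2$, put
\[
\gamma_i=\prod\nolimits_{j\le N+2,\ j\ne i}(w_i-w_j)^{-1},\qquad i=1,\dots,N+2.
\]
The divided difference identity gives $\sum_i\gamma_iQ(w_i)=0$ for every polynomial $Q$ of degree at most $N$. Thus $x=(\gamma_iw_i^N)_i$ and $x'=(\gamma_i)_i$ are distinct points of $Y_N$.

Consider a subsum of either vector over a nonempty proper index set $J$. As a rational function of the gains, it has a pole along $w_i=w_j$ for $i\in J$, $j\notin J$, so it is not identically zero. We can therefore fix gains in $[1,2]$ for which no such subsum vanishes, for any $N\le k-2$.

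Suppose $F$ is a stabilizing form of degree $N\le k-2$. Then
\[
\Phi(\lm)=\big(\gamma_iF(\lm,\xi_{w_i}(\lm))\big)_{i=1}^{N+2}
\]
maps $\DD$ holomorphically into $Y_N$. At $\lm=0$ we have $\hat a=0$, so $\Phi(0)=x$. At $\lm_0=-\e/(2+\e)$ we have $\hat b=0$, so $\Phi(\lm_0)=x'$. The points $x,x'$ do not depend on $\e$. For small $\e$, this contradicts Lemma~\ref{lem:cartan} for each of the finitely many $N$.
\pe

\subsection{Compact parameter sets}

For an infinite family, the interpolation above is unavailable. However, once the number of agents is free, solvability becomes a convex condition on the value set. We write $p=\xi_2/\xi_1$ for the affine coordinate on $\PP^1$, and subscripts for complex partial derivatives.

\begin{thmj}\label{thm:lmi}
Under Assumptions~\ref{ass:cost}--\ref{ass:model}, the following are equivalent.
\begin{enumerate}
\item[(a)] The robust DOOC problem is solvable for some number of agents.
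\item[(b)] For some $r>1$, there is a smooth function $\varphi\colon M_r\to\R$ such that
\begin{align}\label{eq:lmi}
\begin{bmatrix}\varphi_{\lm\bar\lm}&\varphi_{\lm\bar p}\\[2pt] \varphi_{p\bar\lm}&\varphi_{p\bar p}+\frac12(1+|p|^2)^{-2}\end{bmatrix}\succeq0\qquad\text{on }\DD_r\times\CC,
\end{align}
and this matrix vanishes at all finite points of a neighborhood of $\X$ in $M_r$.
\item[(c)] For some $r>1$, there is a potential on $M_r$ that is pluriharmonic near $\X$.
\end{enumerate}
In this case, $\Sol$ contains all sufficiently large multiples of its greatest common divisor.
\end{thmj}

The main step turns a potential into a stabilizing form. It adapts the averaging argument of \cite{ds,guedj}.

\begin{lemj}\label{lem:round}
Let $V$ be a potential on $M_r$ with $r>1$, and let $U$ be the largest open set on which it is pluriharmonic. If $\X\subset U$, there is a stabilizing form. If moreover $V=\log|\sigma_0|$ throughout $U$ for a single holomorphic section $\sigma_0$, there are stabilizing forms of all sufficiently large even degrees.
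\end{lemj}

\pb {\em Step 1: averaging.} Fix $1<r_1<r_2<r$ and $0<\e<\min\{1,r-r_2\}$. For $|\lm|<r_2$, let $V^\e(\lm,\xi)$ be the mean of
\begin{align}\label{eq:mean}
(t,T)\mapsto V(\lm+t,(I+T)\xi)
\end{align}
over the Euclidean ball of radius $\e$ about the origin of $\CC\times\CC^{2\times2}$. Then $V^\e$ is a potential on $M_{r_2}$.

The function \eqref{eq:mean} is psh, so $V^\e\ge V$. Equality holds at a point exactly when \eqref{eq:mean} is harmonic on the ball, and a harmonic psh function is pluriharmonic. The map $(t,T)\mapsto(\lm+t,(I+T)\xi)$ is an affine surjection onto $\CC^3$, so every point of equality lies in $U$. Conversely, for small $\e$ equality holds near $\X$. Fix such an $\e$. Then
\[
K=\{|\lm|\le r_1,\ V^\e=V\}
\]
is a compact subset of $U$ that contains $\X$ in its interior.

{\em Step 2: an almost holomorphic section.} Cover $K$ by finitely many open sets $U_i\subset U$ on which $V=\log|\sigma_i|$, with $\sigma_i$ holomorphic of degree one. Choose smooth $\chi_i\ge0$, compactly supported in $U_i$, whose sum is $1$ on an open set $O\supset K$. By compactness, there is $\kappa>0$ with $V^\e-V\ge\kappa$ on $\{|\lm|\le r_1\}\setminus O$.

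Each quotient $\sigma_i/\sigma_j$ has modulus one and is therefore locally constant. It takes finitely many values on $\mathrm{supp}\,\chi_i\cap\mathrm{supp}\,\chi_j$. Given $\eta>0$, Dirichlet's approximation theorem yields arbitrarily large $m$ such that
\begin{align}\label{eq:dirichlet}
|(\sigma_i/\sigma_j)^m-1|\le\eta
\end{align}
on all these intersections. Take such an $m$ with $e^{-\kappa m}\le\eta$, and put $\sigma=\sum_i\chi_i\sigma_i^m$. Below, $C$ denotes constants independent of $\eta$ and $m$.

On $O\cap\mathrm{supp}\,\chi_j$ we have
\[
|\sigma/\sigma_j^m-1|\le\eta,\qquad \db\sigma=\sum\nolimits_i(\sigma_i^m-\sigma_j^m)\,\db\chi_i,
\]
so $|\db\sigma|\le C\eta e^{mV}$ there. On $M_{r_1}\setminus O$ we have $|\db\sigma|\le Ce^{mV}\le Ce^{-\kappa m}e^{mV^\e}$. Hence $|\db\sigma|\le C\eta e^{mV^\e}$ on all of $M_{r_1}$.

{\em Step 3: correction.} The function $(r_1^2-|\lm|^2)^{-1}$ is a psh exhaustion of $M_{r_1}$. Lemma~\ref{lem:L2} gives $h$ with $\db h=\db\sigma$ and $\int|h|^2e^{-2mV^\e}\le C\eta^2$. Thus $G=\sigma-h$ is a holomorphic section of degree $m$ on $M_{r_1}$.

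Choose, independently of $\eta$ and $m$, finitely many coordinate balls whose concentric halves cover $\X$, each lying in $K\cap\{\chi_j>0\}$ for some $j$. On such a ball $|\sigma_j|=e^{V^\e}$, so the holomorphic function $G/\sigma_j^m-1$ has $L^2$ norm at most $C\eta$. By the mean value inequality, its modulus is at most $C\eta$ on the half ball. For small $\eta$, it follows that $G$ has no zero on $\X$.

Since $\X$ is invariant under conjugation, $G(\lm,\xi)\overline{G(\bar\lm,\bar\xi)}$ is a stabilizing form of degree $2m$. Under the additional hypothesis we take all $\sigma_i=\sigma_0$. Then \eqref{eq:dirichlet} holds for every $m$, and every large $m$ works.
\pe

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:lmi}. }
Assume (a), and let $F$ be a stabilizing form of degree $N$, defined on some $M_r$. The function $\psi=N^{-1}\log|F|-\log\|\xi\|$ on $M_r$ has a finite minimum $\psi_0$ on $\X$. Choose a smooth convex function $\chi$ that is constant near $-\infty$ and satisfies $\chi(t)=t$ for $t\ge\psi_0-1$. Then $0\le\chi'\le1$, and $\varphi=\chi(\psi)$ is smooth.

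Put $V=\log\|\xi\|+\varphi$. Near the zeros of $F$, it differs from $\log\|\xi\|$ by a constant. Elsewhere,
\[
\ii\partial\db V=(1-\chi'(\psi))\,\ii\partial\db\log\|\xi\|+\chi''(\psi)\,\ii\partial\psi\wedge\db\psi\ge0,
\]
and this vanishes near $\X$. The matrix in \eqref{eq:lmi} is the complex Hessian of $V(\lm,(1,p))$, so (b) holds.

If (b) holds, then $\log\|\xi\|+\varphi$ satisfies (c), since the Hessian conditions extend to $p=\infty$ by continuity. Lemmas~\ref{lem:round} and \ref{lem:form} show that (c) implies (a). The last assertion holds for every nonempty set of positive integers closed under addition.
\pe

\begin{remj}
The functions $\varphi$ in (b), taken on a common domain, form a convex set however $w$ enters the model. The theorem is an existence result. It gives no bound on the number of agents or on the controller order.
\end{remj}

\subsection{Limits of cooperation}

We first apply the criterion to an unknown gain. Theorem~\ref{thm:finite} covers every finite set of gains, and the next result finds exactly how far this extends.

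\begin{thmj}\label{thm:capacity}
Let Assumptions~\ref{ass:cost}--\ref{ass:model} hold with $a_w=a$, $b_w=wb$, and $\W\subset\R\setminus\{0\}$.
\begin{enumerate}
\item[(a)] If $\W$ has zero logarithmic capacity, then $\Sol$ contains all sufficiently large even numbers.
\item[(b)] Let $\W$ have positive capacity, and let $b/a$ have a pole $s_p$ and a zero $s_z$ in the open right half-plane. If $\Sol\ne\emptyset$, then
\begin{align}\label{eq:green}
g_\W(\infty,0)\ge\log\Big|\frac{s_z+\bar s_p}{s_z-s_p}\Big|.
\end{align}
\end{enumerate}
Consequently, $\Sol\ne\emptyset$ for every nominal pair $(a,b)$ satisfying Assumption~\ref{ass:model} if and only if $\W$ has zero capacity.
\end{thmj}

\pb Write $\xi_w=(\hat a,w\hat b)$. The first three steps prove (a).

{\em Step 1: a psh function with poles on the value set.} Choose $r>1$ such that $(\hat a,\hat b)\ne0$ on $\overline{\DD}_r$, and let $\X_r$ be the value set over this larger disc. With $\mu$ from Lemma~\ref{lem:evans}, put
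\[
V_0(\lm,\xi)=\int\log\big|[\xi,\xi_w(\lm)]\big|\,\dd\mu(w).
\]
This function is psh, has the homogeneity of a potential, and is finite and pluriharmonic off $\X_r$. It equals $-\infty$ on $\X_r$, because $[\xi_{w'},\xi_w]=(w-w')\hat a\hat b$. Upper semicontinuity then shows that $e^{V_0}$ is continuous. The set $\X_r$ has empty interior, since each of its fibers lies in a circle.

{\em Step 2: a zero-free section near the value set.} The smooth section
\[
\ell(\lm,\xi)=\overline{\hat a(\lm)}\,\xi_1+\ii\,\overline{\hat b(\lm)}\,\xi_2
\]
has no zero on $\X_r$, because $\ell(\lm,\xi_w)=|\hat a|^2+\ii w|\hat b|^2$. Put $\theta=\log\|\xi\|-2\log|\ell|$. Then $V_0+\theta$ is a continuous map from $\overline{\DD}_r\times\PP^1$ to $[-\infty,+\infty]$, equal to $+\infty$ where $\ell=0$. Thus $Q=\{V_0+\theta\le0\}$ is compact, and $\ell\ne0$ on $Q$.

In either affine chart of $\PP^1$, the function $\log|\ell|$ is harmonic in the fiber variable, while $\log\|\xi\|$ is strictly subharmonic in it. By a Schur complement and compactness, $\theta+c|\lm|^2$ is psh near $Q$ for some $c>0$. Put
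\[
\rho=V_0+\theta+c|\lm|^2,\qquad \Omega=\{\rho<0\}\cap M_r.
\]
Then $\X\subset\Omega\subset Q$, and on $\Omega$ the function $\rho$ is psh and is smooth where finite. Choose a smooth convex nondecreasing $\chi$ on $(-\infty,0)$ that vanishes below $-1$ and tends to $+\infty$ at $0$. Then $\chi(\rho)+(r^2-|\lm|^2)^{-1}$ is a smooth psh exhaustion of $\Omega$.

The form $\db\ell/\ell$ is smooth, bounded and $\db$-closed on $\Omega$. Lemma~\ref{lem:L2} with $m=0$ gives $h$ with $\db h=\db\ell/\ell$. Hence $\sigma_0=e^{-h}\ell$ is a zero-free holomorphic section of degree one on $\Omega$.

{\em Step 3: gluing.} Fix $1<r'<r$. The set $\Sigma=\{\rho=-1,\ |\lm|\le r'\}$ is compact in $\Omega$, and $V_0$ is finite on it. Multiply $\sigma_0$ by a small constant so that $\log|\sigma_0|<V_0$ on $\Sigma$. Then choose $\eta>0$ with $\eta\|\xi\|<|\sigma_0|$ on $\X$, and put
\[
V_1=\log\big(e^{V_0}+\eta\|\xi\|\big).
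\]
This is a potential. Off $\X_r$, its complex Hessian dominates a positive multiple of that of $\log\|\xi\|$ at each point. It is therefore pluriharmonic on no nonempty open set.

On $M_{r'}$, let $V=\max\{V_1,\log|\sigma_0|\}$ where $\rho<-1$, and $V=V_1$ elsewhere. The two definitions agree near $\Sigma$, so $V$ is a potential. Near $\X$ it equals $\log|\sigma_0|$. Every point outside $\{\rho<-1,\ V=\log|\sigma_0|\}$ has a neighborhood on which $V=V_1$. Hence $V=\log|\sigma_0|$ wherever $V$ is pluriharmonic. Lemmas~\ref{lem:round} and \ref{lem:form} give (a).

{\em Step 4: proof of (b).} Let $F$ be a stabilizing form of degree $N$, and let $\lm_p,\lm_z\in\DD$ correspond to $s_p,s_z$. The polynomial $w\mapsto F(\lm,(\hat a,w\hat b))$ has no zero in $\W$. Let $w_1(\lm),\dots,w_N(\lm)\in\PP^1\setminus\W$ be its roots, counting $\infty$ when the degree drops. Put
\[
\psi(\lm)=-\frac1N\sum\nolimits_jg_\W(w_j(\lm),0).
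\]
This function is continuous with values in $[-\infty,0)$. The roots are locally holomorphic outside a discrete set, so $\psi$ is subharmonic on $\DD$. At $\lm_z$ all roots equal $\infty$, so $\psi(\lm_z)=-g_\W(\infty,0)$.

At $\lm_p$ we have $\hat a=0$, and hence $c_N\hat b\ne0$. Near $\lm_p$, the roots $t_j$ of $F(\lm,(1,t))$ are therefore bounded, and $w_j=t_j\hat a/\hat b$. This gives $\psi\le\log|\lm-\lm_p|+O(1)$. By the maximum principle,
\[
\psi(\lm)\le\log\Big|\frac{\lm-\lm_p}{1-\bar\lm_p\lm}\Big|,\qquad\lm\in\DD.
\]
Setting $\lm=\lm_z$ gives \eqref{eq:green}. For any $\W$ of positive capacity, the model \eqref{eq:plant} violates \eqref{eq:green} when $\e$ is small. This proves the last assertion.
\pe

\begin{remj}
Some uncountable Cantor sets have zero capacity, while the middle-thirds set has positive capacity. Thus neither countability nor Lebesgue measure gives the dividing line. For $\W=[w_-,w_+]\subset(0,\infty)$ and real $s_p,s_z$, inequality \eqref{eq:green} becomes $w_+/w_-\le\max\{s_z/s_p,s_p/s_z\}^2$, the single-loop gain margin bound of \cite{kt}.
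\end{remj}

The last observation is an instance of a general fact, which covers all interval plants. For $N=1$, the criterion below is that of Rantzer and Megretski \cite{rm}. The new point is that it remains necessary for every $N$.

\begin{thmj}\label{thm:convex}
Let Assumptions~\ref{ass:cost}--\ref{ass:model} hold, and let $\{(a_w,b_w):w\in\W\}$ be a convex set of polynomial pairs. Then $\Sol$ is either empty or contains every $N\ge1$. The latter occurs if and only if some real polynomial row $\ell$ satisfies
\begin{align}\label{eq:spr}
\mathrm{Re}\,\ell(\zeta)\xi_w(\zeta)>0\qquad\text{for all }|\zeta|=1,\ w\in\W.
\end{align}
\end{thmj}

\pb Inequality \eqref{eq:spr} extends to $\overline\DD$ by the minimum principle. Then $\ell\xi$ is a stabilizing form of degree one, and $\Sol$ contains every $N$.

Conversely, suppose that $F$ is a stabilizing form of degree $N$ but \eqref{eq:spr} has no solution. It has no complex polynomial solution either, since $\ell(\lm)+\overline{\ell(\bar\lm)}$ would be a real one. The set $\Xi=\{\xi_w:w\in\W\}$ is compact and convex. In the continuous real functions on $\partial\DD\times\Xi$, the subspace of all $\mathrm{Re}\,\ell(\zeta)\xi(\zeta)$ misses the open cone of positive functions. The Hahn--Banach theorem gives a probability measure $\mu$ on $\partial\DD\times\Xi$ with
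\[
\int\zeta^j\xi(\zeta)\,\dd\mu=0,\qquad j=0,1,2,\dots
\]
With the Poisson kernel $P(\lm,\zeta)=(1-|\lm|^2)/|\zeta-\lm|^2$, put
\[
g(\lm)=\int P(\lm,\zeta)\xi(\zeta)\,\dd\mu,\qquad h(\lm)=\int P(\lm,\zeta)\,\dd\mu.
\]
Then $g$ is holomorphic in $\DD$ with $g(0)=0$, and $h$ is positive and harmonic with $h(0)=1$.

Let $c$ be a common Lipschitz constant on $\overline\DD$ for the maps in $\Xi$. The Cauchy--Schwarz inequality gives
\[
\Big\|g(\lm)-\int P(\lm,\zeta)\xi(\lm)\,\dd\mu\Big\|\le c\int P(\lm,\zeta)|\zeta-\lm|\,\dd\mu\le c\sqrt{h(\lm)(1-|\lm|^2)}.
\]
Fix $\xi^0\in\Xi$, and write $\Xi(\lm)=\{\xi(\lm):\xi\in\Xi\}$. By convexity, for every $t\ge0$,
\begin{align}\label{eq:dist}
\mathrm{dist}\Big(\frac{g(\lm)+t\xi^0(\lm)}{h(\lm)+t},\ \Xi(\lm)\Big)\le\frac{c\sqrt{h(\lm)(1-|\lm|^2)}}{h(\lm)+t}.
\end{align}
By compactness, $F(\lm,\cdot)$ has no zero within some fixed distance of $\Xi(\lm)$.

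Let $\Phi_t(\lm)=F(\lm,g(\lm)+t\xi^0(\lm))$, and fix $t_0>0$. For $t\ge t_0$ we have $\sqrt h/(h+t)\le1/(2\sqrt{t_0})$. So for all $r<1$ close to $1$, no $\Phi_t$ with $t\ge t_0$ vanishes on $|\lm|=r$. As $t\to\infty$, the function $t^{-N}\Phi_t$ tends uniformly on $\overline{\DD}_r$ to the zero-free function $F(\lm,\xi^0(\lm))$. By the argument principle, $\Phi_{t_0}$ has no zero in $\DD$.

Now let $t_0\to0$. Since $\Phi_0(0)=0$, Hurwitz's theorem gives $\Phi_0\equiv0$. However, each circle $|\lm|=r$ contains a point where $h\ge1$. For $r$ close to $1$, inequality \eqref{eq:dist} with $t=0$ shows that $\Phi_0\ne0$ at that point. This is a contradiction.
\pe

\begin{remj}
The benefit of cooperation relies on the shared parameter. The loop built in Lemma~\ref{lem:form} is Hurwitz, so it tolerates sufficiently small independent perturbations of the agents. Suppose, however, that a controller works for independent parameters $(w_1,\dots,w_N)\in\W^N$. Fix $w_2,\dots,w_N$ and regard those agents as part of the controller of agent $1$. Step 1 of the proof of Lemma~\ref{lem:form} then gives $1\in\Sol$.

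The benefit also requires the agents to play different roles. If identical controllers are coupled only through differences, their synchronous trajectories are those of one agent, and again $1\in\Sol$.
\end{remj}

\section{Examples}\label{sec:ex}

We give two infinite families for which $\Sol$ can be found exactly.

{\it Example 1}. Consider minimum-phase agents with a common relative degree $m$, as in \cite{tz}, but let the high-frequency gain take both signs on $\W$. An instance is $\ddot y_i=w(u_i+\delta_i)$ with $\frac12\le|w|\le2$.

Each $b_w$ is Hurwitz, so $b_w(0)$ has the sign of the high-frequency gain. Since $\xi_w(1)=(0,b_w(0))$, there is an opposite pair, and no odd $N$ works.

On the other hand, $(s+1)^{2m+1}b_w^2$ is Hurwitz of degree $2n+1$ with positive leading coefficient. By the usual high-gain argument and compactness, $(sa_w)^2+\kappa(s+1)^{2m+1}b_w^2$ is Hurwitz for all $w$ when $\kappa$ is large. Fix such a $\kappa$. For small $\tau>0$, the polynomial
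\[
(\tau s+1)^{2m-1}(sa_w)^2+\kappa(s+1)^{2m+1}b_w^2
\]
is also Hurwitz, because its additional roots satisfy $\tau s\to-1$. Hence
\[
F=\Big(\frac{\tau s+1}{s+1}\Big)^{2m-1}\xi_1^2+\kappa\,\xi_2^2
\]
is stabilizing, and $\Sol=\{2,4,6,\dots\}$. For these agents, fixed gains overcome a common unknown control direction exactly when $N$ is even. The reason is that two agents in series square the unknown sign.

{\it Example 2}. The same can happen when $\W$ is an interval. For $w\in[-4,4]$, define real polynomials $a_w,b_w$ by
\[
a_w(s)+\ii b_w(s)=q_w(s)=(s+1+\ii w)^2\Big(s+\frac{1-\ii w}{19}\Big)^2(s+1+\ii),
\]
and realize $b_w/a_w$ in controllable canonical form. The polynomial $q_w$ is Hurwitz, and $q_w(0)$ is a positive multiple of $1+\ii$. Hence Assumption~\ref{ass:model} holds.

Up to a constant, the argument of $q_w(1)$ is $2\arctan(w/2)-2\arctan(w/20)$. It changes by more than $3.6>\pi$ over $\W$. Thus there is an opposite pair at $\lm=0$, and no odd $N$ works.

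For small $\e>0$, the polynomial $sa_w+\ii(s+\e)b_w=sq_w+\ii\e b_w$ has five roots near those of $q_w$. Its remaining root is $-\e(1+\ii)/2+O(\e^2)$, uniformly in $w$, so it is Hurwitz. Multiplying by the polynomial with conjugate coefficients shows that $\xi_1^2+(\frac{s+\e}{s+1})^2\xi_2^2$ is stabilizing. Again $\Sol=\{2,4,6,\dots\}$.

\section{Conclusion}\label{sec:con}

For identical single-input single-output linear agents with a shared unknown parameter, we have characterized fixed-gain solvability of the robust DOOC problem with constant disturbances. Splitting the problem into separate tracking loops loses nothing for convex coefficient sets. For other sets, coupled agents can do strictly more, with a sharp threshold of $N+1$ models and an exact convex criterion when $N$ is free. Bounds on the number of agents in that criterion, the size of the attainable stability margins, and a multivariable version of the criterion remain open.

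\end{document}
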